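# Exponential Complexity of Stationary One-Level Decomposition under Random Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-level (interaction prediction) algorithm of the auxiliary problem principle, with a core that is the same at every step. The problems are strongly convex, quadratic, and polynomially conditioned, with $n$ variables, $n-r$ equality constraints, and $N$ subsystems of comparable size. Let $\nu=\min(N,n/r)$. Some decomposable core always converges with polynomial overshoot and relaxation time $n^{O(\nu)}$. After a random rotation of the constraints, with high probability, every decomposable core with polynomial overshoot has relaxation time at least of order $\exp(c\nu/\log n)$, for some $c>0$. We also find a sharp threshold for square systems with Gaussian coupling. Below it, the simplest core has bounded cumulative error. Above it, when $N$ grows like a power of $n$, every linear time-invariant decentralized scheme, with any amount of memory, has cumulative error exponential in a power of $n$.

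**Key Words.** Decomposition, coordination, interaction prediction, lower bounds, decentralized control, random matrices.

## 1. Introduction

The auxiliary problem principle of Cohen (Ref. 1) gives two ways of handling coupling constraints. Two-level algorithms replace them by prices. One-level algorithms distribute them among the subproblems, and extend the interaction prediction method of Takahara (Ref. 2) and Mesarovic and associates (Ref. 3). Prediction is still in use, and its fixed-point iteration is sometimes preferred to price adjustment on grounds of speed (Ref. 4).

The convergence theorem for one-level algorithms in Ref. 1, which follows Ref. 5, needs an angle condition between the true constraint operator and a block-diagonal auxiliary one. Cohen expects this condition to be attainable under weak coupling, gives a strongly coupled example where it holds, and leaves the general situation open. The underlying question is whether a well-chosen core makes prediction efficient under strong coupling. We show that, for typical dense coupling with few degrees of freedom, no fixed core does.

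Our first result concerns equality-constrained quadratic problems with randomly rotated constraints. Among cores with polynomial overshoot, the best relaxation time is exponential in $\nu$, up to logarithmic factors in the exponent. Here $\nu$ is the smaller of the number of subsystems and the number of variables per degree of freedom. This holds even on problems that price coordination solves in one step. The lower bound extends to any auxiliary constraint operator described by few parameters. Our second result, for square Gaussian systems, locates the exact limit of weak coupling and shows that local memory does not move it.

The closest earlier work is that of Fisher and Fuller (Ref. 6). They proved that a permutation and a diagonal scaling make the Jacobi iteration converge for any invertible matrix, by putting the unknowns on widely separated time scales. We use their idea for our upper bound, and prove that such a separation is typically unavoidable unless the transient is very large. The decentralized stabilization theorem of Wang and Davison (Ref. 7) is likewise qualitative.

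Our threshold is the one found by May (Ref. 8) for an uncontrolled random system. Scalings drawn independently of the matrix are studied in Ref. 9, whereas our designer sees the matrix first. Other limitations of feedback are known for lattices (Ref. 10) and for specially constructed plants (Ref. 11). Dereziński, Epperly, and Meyer (Ref. 12) show that solving a random orthogonal system without its transpose takes order $n$ matrix-vector products. Their bound covers adaptive black-box methods, while ours is exponential and covers stationary methods designed with full knowledge of the data.

Section 2 recalls the algorithm. Sections 3 and 4 state the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. One-Level Algorithms

**2.1. Preliminaries.** Norms are Euclidean or spectral, unless marked $F$ for Frobenius. The superscripts $T$ and $*$ denote the transpose and the conjugate transpose of a matrix. The letters $c,C$ denote positive absolute constants, which may change from line to line. The master problem is

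$$\min_{u\in\mathbb R^n}\tfrac12\langle u-f,A(u-f)\rangle,\qquad\text{subject to } D(u-d)=0, \tag{1}$$

where $D$ is $m\times n$ and $2\le m\le n$. It has $r=n-m$ *degrees of freedom*.

**Assumption (A).** The matrix $A$ is symmetric positive definite, and the singular values of $A$ and the $m$ singular values of $D$ lie in $[1/\kappa,1]$.

A *core* consists of a symmetric positive definite $n\times n$ matrix $B$ and a surjective $m\times n$ matrix $E$. With $\epsilon,\rho>0$, Algorithm 5.1 of Ref. 1 takes the following form.

**Algorithm 2.1.** Start from any $(u^0,p^0)$, and repeat the following steps.

(i) Let $u^{k+1}$ minimize

$$\tfrac12\langle u-u^k,B(u-u^k)\rangle+\epsilon\langle A(u^k-f),u\rangle+\langle p^k,(\epsilon D-E)u\rangle,$$

subject to $E(u-u^k)+\rho D(u^k-d)=0$.

(ii) Let $p^{k+1}$ be the multiplier of this constraint.

A *decomposition* is a partition of the variables into $N$ blocks. It is *balanced* if each block has at most $2n/N$ variables. A core is *additive* if $B$ is block diagonal and each row of $E$ is supported in one block. Step (i) then splits into $N$ independent subproblems. This definition allows every allocation of the $m$ given constraints to the subproblems. We set

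$$\nu=\min(N,n/r),\qquad\text{with }\nu=N\text{ if }r=0.$$

**2.2. Relaxation Time and Overshoot.** Each step multiplies the error in $(u,p)$ by $I-G$, where

$$G=\mathcal N^{-1}\mathcal M,\qquad \mathcal M=\begin{bmatrix}A&D^T\\ D&0\end{bmatrix},\qquad \mathcal N=\begin{bmatrix}B/\epsilon&E^T/\epsilon\\ E/\rho&0\end{bmatrix}.$$

Solving successively on $(\ker D)^\perp$, on $\ker D$, and for the multiplier, one finds that Assumption (A) gives

$$\|\mathcal M\|\le2,\qquad\|\mathcal M^{-1}\|\le5\kappa^3. \tag{2}$$

The algorithm is *convergent* if the spectral radius $\operatorname{spr}(I-G)$ is below 1. Its *relaxation time* and *overshoot* are then

$$T=\frac1{1-\operatorname{spr}(I-G)},\qquad H=\sup_{k\ge0}\|(I-G)^k\|.$$

Since $\|(I-G)^k\|\ge(1-1/T)^k$, halving every initial error takes at least $T/2$ steps.

## 3. Complexity of the Best Core

Let $\mathcal E$ be a set of real $m\times n$ matrices, stable under scalar multiplication, and let $\sigma\ge m$ be an integer. We say that $\mathcal E$ *has $\sigma$ parameters* if it is covered by the ranges of at most $n^{2\sigma}$ polynomial maps of degree at most $n$ on $\mathbb R^\sigma$. The main example is the set of matrices with at most $\sigma$ nonzero entries, in any positions. Products of sparse factors and Toeplitz matrices give other examples.

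**Theorem 3.1.** Let $(A,D_0)$ meet Assumption (A), and let $\mathcal E$ have $\sigma$ parameters. Let $D=QD_0$, where $Q$ is uniformly distributed on the orthogonal group $O(m)$.

(i) With probability at least $1-n^{-\sigma}$, every convergent instance of Algorithm 2.1 with $E\in\mathcal E$, and with any $B,\epsilon,\rho$, satisfies

$$\log(2T)\,\log(n\kappa H)\ \ge\ c\,\frac{m^2}{\sigma+mr}. \tag{3}$$

(ii) If $r=0$, the same holds with $T$ and $H$ computed for the primal iteration matrix $I-\rho E^{-1}D$ alone.

(iii) Let $r=0$, and fix a list of at most $e^\ell$ invertible matrices, where $\ell\ge n\log n$. With probability at least $1-e^{-\ell}$, every convergent primal iteration with $E/\rho$ in the list has $\log(2T)\ge cn^2/\ell$, whatever its overshoot.

The core may be chosen after $Q$ is known. Notice also that the rotation changes neither the cost, nor the feasible set, nor the conditioning. The next theorem involves no randomness.

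**Theorem 3.2.** Under Assumption (A), for every decomposition, there is an additive core such that, with $\epsilon=\rho=1$,

$$\|(I-G)^k\|\le(n\kappa)^C\bigl(1-(n\kappa)^{-C\nu}\bigr)^k,\qquad\text{for all }k\ge0. \tag{4}$$

**Corollary 3.1.** Fix a balanced decomposition, and let $D=QD_0$ as in Theorem 3.1. With probability at least $1-n^{-m}$, every convergent instance with an additive core satisfies

$$\log(2T)\log(n\kappa H)\ge c\nu. \tag{5}$$

In particular, the infimum $T_{\rm opt}$ of $T$ over additive cores with the overshoot bound $H\le(n\kappa)^C$ of (4) satisfies

$$\frac{c\,\nu}{\log(n\kappa)}\ \le\ \log(2T_{\rm opt})\ \le\ C\nu\log(n\kappa).$$

**Proof.** An additive $E$ has at most $\sigma=m\lfloor2n/N\rfloor$ nonzero entries. If $m\ge n/2$, then $m^2/(\sigma+mr)\ge\nu/6$. Otherwise $\nu<2$, and (5) is trivial. The upper bound is Theorem 3.2. □

For example, take $A=I$, $DD^T=I$, blocks of bounded size, and bounded $r$. Price coordination (the Uzawa algorithm with unit step) finds the optimal multiplier in one step. One-level coordination with polynomial overshoot needs $\exp(\Omega(n/\log n))$ steps. When $r=0$ and $N=n$, part (ii) is a statement about the iteration of Fisher and Fuller.

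**Remark 3.1.** With no restriction on $H$, (5) still gives

$$\sum_k\|(I-G)^k\|\ge\max(T,H)\ge\frac{\exp(c\sqrt\nu)}{n\kappa}.$$

There is a reason to follow $H$ as well as $T$. With complex diagonal gains of unlimited precision, the primal iteration matrix of a generic square system can be made nilpotent (Friedland, Ref. 13).

## 4. Weak Coupling Threshold and Schemes with Memory

We now let $m=n$ and

$$D=I+\gamma W,$$

where $W$ has independent real Gaussian entries of mean 0 and variance $1/n$. The number $\gamma>0$ measures the coupling. We allow the subsystems to use the whole history of their residuals.

**Algorithm 4.1.** Choose real $n\times n$ matrices $R_0,R_1,\dots$. From any $u^0$, set

$$u^{k+1}=u^k-\sum_{j=0}^kR_jD(u^{k-j}-d).$$

The scheme is *$\sigma$-sparse* if one set of at most $\sigma$ positions contains the nonzero entries of all the $R_j$. With a balanced decomposition and any allocation of the constraints, a decentralized scheme is $(2n^2/N)$-sparse. This includes the primal part of Algorithm 2.1 with an additive core, local momentum, and local linear controllers of any order.

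Write $u^k-d=M_k(u^0-d)$, and define the *cumulative error*

$$\Sigma=\sum_{k\ge0}\|M_k\|\in[1,\infty].$$

**Theorem 4.1.** Fix $\gamma>0$ and $0<a\le1$. The following statements hold with probability tending to 1 as $n\to\infty$, with positive constants depending only on $\gamma$.

(i) If $\gamma<1$, the scheme $R_0=I$, $R_1=R_2=\dots=0$ has $\Sigma\le C_\gamma$.

(ii) If $\gamma>1$, every $n^{2-a}$-sparse scheme has $\Sigma\ge\exp(c_\gamma n^{a/15})$.

In this model, then, no tuning, reallocation, or memory enlarges the range of coupling strengths that can be handled at polynomial cost, apart possibly from the critical value.

## 5. Discussion and Conclusions

Theorem 3.1 has a simple explanation. Convergence forces the eigenvalues of $G$ into a half-plane. Under a random rotation, eigenvalues of comparable modulus repel each other and tend to surround the origin. A core with few parameters can overcome this only by placing few eigenvalues at each scale, and so the slowest scale is very slow.

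Stationarity is essential. Let $D$ be square and orthogonal, with $N\times N$ invertible blocks $D_{ij}$ of equal size. At each step, draw $j$ uniformly modulo $N$, and let $\rho E^{-1}$ have the blocks $D_{i+j,i}^T$ in positions $(i,i+j)$. Expanding the square shows that the mean square primal error is multiplied by $1-1/N$. Changing the core and the allocation along the way can thus give an exponential gain.

Our lower bounds concern dense random coupling, and do not exclude good cores for structured problems. The logarithmic gap in Corollary 3.1 remains open, and we do not claim that the exponent $a/15$ is optimal.

## 6. Appendix: Proofs

Auxiliary notation is local to each subsection, except for $\omega$, $\beta$, and $\Phi_E$.

### 6.1. Covering Lemma

**Lemma 6.1.** Let $Z_1,\dots,Z_q$ be complex matrices with at most $2n$ rows, whose entries are polynomials of degree at most $n$ in $\xi\in\mathbb R^\sigma$, and which are injective for all $\xi$. For $0<\eta<1$, $\mathbb R^\sigma$ splits into at most $(qn/\eta)^{C\sigma}$ classes, on each of which the orthogonal projector onto the range of every $Z_j$ varies by at most $\eta$.

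**Proof.** Any $M$ real polynomials of degree at most $b$ in $\sigma$ variables have at most $(CMb)^\sigma$ sign patterns in $\{-,0,+\}^M$ (Refs. 14 and 15). The projector is $Z(Z^*Z)^{-1}Z^*$. After multiplication by $\det Z^*Z>0$, comparing the real or imaginary part of an entry with a given number amounts to finding the sign of a polynomial of degree at most $4n^2$. Make these comparisons with all points of a grid of mesh $\eta/(4n)$ in $[-1,1]$. □

### 6.2. Repulsion of Eigenvalues

For $z/w=e^{\tau+i\theta}$ and $0<\alpha\le1$, set

$$g_\alpha(z,w)=-\log\bigl|1-\alpha e^{-|\tau|+i\theta}\bigr|=\sum_{l\ge1}\frac{\alpha^l}{l}e^{-l|\tau|}\cos l\theta. \tag{6}$$

Thus $g_1(z,w)=\log\bigl(\max(|z|,|w|)/|z-w|\bigr)$. From now on, $\alpha=e^{-1/m}$. The kernel $g_\alpha$ is continuous, and positive semidefinite term by term. Moreover,

$$g_\alpha\le\log(2m),\qquad g_\alpha\le g_1+1/(2m), \tag{7}$$

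the latter because $|1-\alpha x|^2-\alpha|1-x|^2=(1-\alpha)(1-\alpha|x|^2)$.

**Lemma 6.2.** Let $X$ be an almost surely invertible random real $m\times m$ matrix, whose law is invariant under left multiplication by $O(m)$. Let $\lambda_i$ be its eigenvalues, and let $\mathcal W=\sum_{i,j}g_\alpha(\lambda_i,\lambda_j)$. Then

$$\mathbb E\,e^{\mathcal W/2}\le m^{Cm}.$$

The proof is a real substitute for the fact that isotropic complex ensembles have an eigenvalue density equal to a Vandermonde factor times a function of the moduli (Ref. 16). Logarithmic energies are a standard tool for large deviations of eigenvalues (Ref. 17). What we need here is uniformity in the law of $X$.

**Proof.** By adding a small independent Gaussian matrix and using the Fatou lemma, we may assume that $X$ has a continuous invariant density $\varphi$. Its eigenvalues are then almost surely distinct.

*Grouping.* Pair each nonreal eigenvalue with its conjugate. In each interval $\pm[e^j,e^{j+1})$, $j\in\mathbb Z$, pair the real eigenvalues consecutively by increasing modulus, leaving at most one *single*. Call $\{i,j\}$ *active* if $\lambda_i,\lambda_j$ are in different groups and are not both single. Set

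$$\Xi=\exp\sum_{\{i,j\}\text{ active}}g_1(\lambda_i,\lambda_j).$$

Each annulus $e^j\le|z|<e^{j+1}$ contains at most two singles. Hence, by (6) and (7), the diagonal and inactive terms of $\mathcal W$ total at most $Cm\log m$, and

$$\mathcal W/2\le\log\Xi+Cm\log m.$$

It suffices to bound the expectation of $\Xi$ on the event that there are exactly $q$ pairs, for each $q\le m/2$.

*Change of variables.* Let $\mathcal S$ be the space of block upper triangular matrices with $q$ diagonal blocks $S_1,\dots,S_q$ of order 2, followed by blocks of order 1. Let $\Delta(S)$ be the product of $|\lambda_i-\lambda_j|$ over unordered pairs from different diagonal blocks.

The map $(U,S)\mapsto USU^T$, with $U$ orthogonal, has Jacobian proportional to $\Delta(S)$ (see Ref. 18). Indeed, the part of its differential below the diagonal blocks is triangular, with the Sylvester maps $Y\mapsto YS_j-S_lY$ on the diagonal. So, for a nonnegative function $\psi$ of the spectra of the diagonal blocks,

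$$\mathbb E\sum_{\text{flags}}\psi=\int_{\mathcal S}\psi\,\Delta\,d\pi,\qquad d\pi=\text{const}\cdot\Bigl(\int_{O(m)}\varphi(USU^T)\,dU\Bigr)dS. \tag{8}$$

The sum runs over the invariant flags of $X$ of this type, of which there are at most $m!$.

Let $O=\operatorname{diag}(O_1,\dots,O_q,I)$, with $O_j\in SO(2)$. The map $S\mapsto OS$ is an isometry of $\mathcal S$, and $UOSU^T=(UOU^T)USU^T$. Hence this map preserves $\pi$.

Let $\mathcal S_0$ be the set where, for all $j\le q$,

$$\delta_j=\det S_j>0,\qquad x_j=\operatorname{tr}S_j/(2\sqrt{\delta_j})\in(-2,2).$$

It contains the set $\mathcal S_1$ of matrices whose diagonal blocks carry exactly the groups defined above. Take the $O_j$ independent and uniform. The probability that $OS\in\mathcal S_0$ is positive on $\mathcal S_0$ and constant on orbits. Invariance and (8) therefore give

$$m!\ \ge\int_{\mathcal S_0}\Delta\,d\pi=\int_{\mathcal S_0}\mathbb E_O\bigl[\Delta(OS)\mid OS\in\mathcal S_0\bigr]\,d\pi(S). \tag{9}$$

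*Averaging.* Fix $S\in\mathcal S_1$. Rotation preserves $\delta_j$ and turns $x_j$ into $a_j\cos\phi_j$, where $\phi_j$ is uniform and

$$a_j^2=(\|S_j\|_F^2+2\delta_j)/(4\delta_j)\ge1.$$

Since $\mathbb P(|a_j\cos\phi_j|<2)\le2/a_j$, the conditioned variables $x_j$ are independent, with densities at least $1/(2\pi)$ on $(-1,1)$. Put $x_j=\cos\theta_j$, so that the new eigenvalues are $\sqrt{\delta_j}e^{\pm i\theta_j}$. With the $\theta_j$ uniform on $(0,\pi)$, the conditional expectation in (9) is at least

$$2^{-q}\,\mathbb E_\theta\Bigl[\Delta\prod_j\sin\theta_j\Bigr]\ge4^{-q}\exp\bigl(\mathbb E_\theta\log\Delta\bigr),$$

by the Jensen inequality and $\mathbb E\log\sin\theta_j=-\log2$.

The mean of $\log|z-w|$ over $|w|=t$ is $\log\max(|z|,t)$. Each active pair thus contributes to $\mathbb E_\theta\log\Delta$ the logarithm of the larger of its two new moduli. The factors between singles are unchanged.

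The new moduli differ from the old ones only for real pairs $\lambda,\lambda'$. For such a pair,

$$2\log\max\bigl(t,\sqrt{\lambda\lambda'}\bigr)-\log\max(t,|\lambda|)-\log\max(t,|\lambda'|)$$

is at least $-1/2$, and it vanishes unless $t$ lies between $|\lambda|$ and $|\lambda'|$. Each of the $2m$ old and new moduli lies in at most two such intervals. Returning to the old moduli therefore costs at most $2m$, and

$$\mathbb E_\theta\log\Delta\ge\log\Xi+\log\Delta(S)-2m.$$

By (9), $\int_{\mathcal S_1}\Xi\,\Delta\,d\pi\le m!\,2^me^{2m}$. A matrix with $q$ pairs has at least one flag corresponding to $\mathcal S_1$, so (8) completes the proof. □

Let $\omega=e^{i\pi/3}$ and $s\ge1$. We use the following analog of the Bode integral:

$$\beta(F)=\int_{-s}^s\log\frac{|F(e^\tau)|}{|F(\omega e^\tau)|}\,d\tau.$$

Let $\Phi_E(z)$ be the product of the $m$ singular values of $D+zE$.

**Lemma 6.3.** Let $D=QD_0$ as in Theorem 3.1, and let $E$ be fixed and surjective. For $x\ge m\log m$,

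$$\mathbb P\bigl(\beta(\Phi_E)>C\sqrt{sx}+Crs\log n\bigr)\le2e^{-x}.$$

**Proof.** Let $V$ be a uniform real $n\times m$ matrix with orthonormal columns, independent of $Q$. Set $F(z)=\det((D+zE)V)$. Its roots $\lambda_i$ are the eigenvalues of $-QD_0V(EV)^{-1}$, to which Lemma 6.2 applies. We have

$$\beta(F)=\sum_i\int g_1(\lambda_i,w)\,d\mu(w),$$

where $\mu$ is the measure $d\tau$ on $\{\omega e^\tau:|\tau|\le s\}$ minus the measure $d\tau$ on $\{e^\tau:|\tau|\le s\}$.

By (6), replacing $g_1$ by $g_\alpha$ changes this sum by at most $4m\sum_l(1-\alpha^l)/l^2\le C\log m$. Also, $\iint g_\alpha\,d\mu\,d\mu\le16s\sum_l l^{-2}$. The Schwarz inequality for the kernel $g_\alpha$ gives $\beta(F)\le C\sqrt{s\mathcal W}+C\log m$. By Lemma 6.2 and the Markov inequality,

$$\mathbb P\bigl(\beta(F)>C\sqrt{sx}\bigr)\le e^{-x}. \tag{10}$$

Now fix $Q$. We have $|F|\le\Phi_E$ everywhere. For all but finitely many real $z$, the ratio $|F(z)|/\Phi_E(z)$ is distributed as the absolute determinant of an $m\times m$ corner of a uniform orthogonal matrix of order $n$. This equals the absolute determinant of the complementary $r\times r$ corner. That has the law of $|\det Y_1|/\det(Y^TY)^{1/2}$, where $Y$ is a standard Gaussian $n\times r$ matrix with top square block $Y_1$.

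The numerator is a product of $r$ chi variables, each with mean logarithm above $-1$. The mean logarithm of the denominator is at most $(r/2)\log n$. Thus $\mathbb E_V\log(\Phi_E/|F|)\le Cr\log n$ at these real points. By the Markov inequality,

$$\beta(\Phi_E)\le\beta(F)+Crs\log n$$

with probability at least $1/2$ over $V$, for every $Q$. Combine this with (10). □

### 6.3. Proof of Theorem 3.1

Consider a convergent instance, and set

$$E_1=E/\rho,\quad E_2=E/\epsilon,\quad\mathcal P(z)=\mathcal M+z\mathcal N,\quad P=\det\mathcal P,$$

$$s=\lceil1+\log2T\rceil,\qquad h=\lceil\log(15n\kappa^3H)\rceil,\qquad\Lambda=e^h.$$

*Step 1. Consequences of convergence.* The roots of $P$ are the numbers $-\lambda$, where $\lambda=|\lambda|e^{i\theta}$ is an eigenvalue of $G$. We have $\cos\theta>0$ and $1/T\le|\lambda|<2$. For $t>0$, put $y=\cosh\log(t/|\lambda|)$. Then

$$\frac{|\omega t+\lambda|^2|\omega t+\bar\lambda|^2}{|t+\lambda|^4}=\frac{y^2+y\cos\theta+\cos^2\theta-3/4}{(y+\cos\theta)^2}\le1-\frac3{4(1+y)^2}.$$

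The product of the left-hand sides over all $\lambda$ is $|P(\omega t)/P(t)|^4$. Take logarithms, and integrate each term over $|\log(t/|\lambda|)|\le1$ only. This gives

$$\beta(P)\ge(\deg P)/20\ge m/20. \tag{11}$$

On the rays $\arg z=0$ and $\arg z=\pi/3$, we have $|1+z|\ge1+|z|/2$. The series $(z+G)^{-1}=\sum_k(I-G)^k(1+z)^{-k-1}$ then gives $\|z(z+G)^{-1}\|\le2H$. Since $\mathcal P(z)^{-1}=(z+G)^{-1}G\mathcal M^{-1}$, (2) yields

$$\|\mathcal P(z)^{-1}\|\le\Lambda\quad\text{on both rays}. \tag{12}$$

The off-diagonal blocks of $\mathcal P(z)^{-1}$ provide right inverses of $D+zE_1$ and $D+zE_2$. The singular values of these two matrices are thus at least $1/\Lambda$ on both rays.

*Step 2. Elimination of $A$ and $B$.* We prove that

$$\beta(P)\le\beta(\Phi_{E_1})+\beta(\Phi_{E_2})+Crsh. \tag{13}$$

Fix $z>0$ and $z'=\omega z$. For a square pencil $Z(\zeta)=Z_0+\zeta Z_1$, write $[Z]=Z(z')^{-1}Z(z)$. Then

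$$[Z]=I+(z-z')Z(z')^{-1}Z_1=\bar\omega I+(1-\bar\omega)Z(z')^{-1}Z_0. \tag{14}$$

Exchanging $z$ and $z'$ gives the analogous formula for $[Z]^{-1}$.

For $i=1,2$, choose orthonormal bases $K,K'$ of the kernels of $D+zE_i$ and $D+z'E_i$, such that $K^*K'$ is Hermitian positive semidefinite. This is possible by polar decomposition. Set

$$L_i=\tfrac12(K+K')^*,\qquad X_i(\zeta)=\begin{bmatrix}D+\zeta E_i\\ L_i\end{bmatrix}.$$

The matrices $L_iK$ and $L_iK'$ are equal and Hermitian, with spectrum in $[1/2,1]$. Hence $X_i(z)$ and $X_i(z')$ have inverses of norm at most $5\Lambda$, and

$$|\det[X_i]|=\Phi_{E_i}(z)/\Phi_{E_i}(z').$$

The pencil

$$\hat{\mathcal P}(\zeta)=\begin{bmatrix}A+\zeta B/\epsilon&X_2(\zeta)^T\\ X_1(\zeta)&0\end{bmatrix}$$

differs from $\mathcal P\oplus I_r$ by a constant matrix of rank at most $2r$. By the first formula in (14), $[\hat{\mathcal P}]$ and $V=[\mathcal P\oplus I_r]$ differ by rank at most $2r$. The matrix $[\hat{\mathcal P}]$ is block lower triangular, with diagonal blocks $[X_1]$ and $[X_2^T]$.

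Replace its lower left block by that of $V$, and call the result $\tilde V$. Then $\operatorname{rank}(V-\tilde V)\le4r$. The second formula in (14) gives $\|V\|\le C\Lambda$ and $\|\tilde V^{-1}\|\le C\Lambda^3$. So $\tilde V^{-1}V$ has at most $4r$ eigenvalues different from 1, each of modulus at most $C\Lambda^4$. It follows that

$$\left|\frac{P(z)}{P(z')}\right|=|\det V|\le(C\Lambda^4)^{4r}\,\frac{\Phi_{E_1}(z)\,\Phi_{E_2}(z)}{\Phi_{E_1}(z')\,\Phi_{E_2}(z')}.$$

Integration of the logarithm proves (13).

*Step 3. Uniformity over the cores.* If $s>m$ or $h>m$, then (3) is immediate, because $\sigma\ge m$. At most $m^2$ pairs $(s,h)$ remain, all with $h\ge\log n$. Fix one of them.

For integers $|j|\le s$, let $\Pi_j(E)$ be the projector onto the range of $[\,I\ \ e^jE\,]^T$. Lemma 6.1, with $\eta=1/(18m\Lambda)$, splits $\mathcal E$ into at most $e^{C_1\sigma h}$ classes, which do not depend on $Q$. Choose a surjective representative in each class that has one.

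Apply Lemma 6.3 with $x=(C_1+4)\sigma h$. Outside an event of probability at most $2m^2n^{-4\sigma}\le n^{-\sigma}$, every representative $E'$, for every pair $(s,h)$, satisfies

$$\beta(\Phi_{E'})\le C\sqrt{s\sigma h}+Crsh. \tag{15}$$

Let $E'$ represent $E_i$, and let $z$ be on one of the rays, with $e^j\le|z|<e^{j+1}$. Write

$$D+zE_i=[\,I\ \ e^jE_i\,]\,Z,\qquad Z=\begin{bmatrix}D\\ ze^{-j}I\end{bmatrix},\qquad\|Z\|\le3.$$

Then $\Phi_{E_i}(z)$ is $\det(I+e^{2j}E_iE_i^T)^{1/2}$ times the product of the $m$ largest singular values of $\Pi_j(E_i)Z$. The first factor cancels in $\beta$. These singular values are at least $1/(3\Lambda)$, since every row vector $y$ satisfies

$$\|y[\,I\ \ e^jE_i\,]\|\le2\|y\|+\|y(D+zE_i)\|\le3\Lambda\|y(D+zE_i)\|.$$

Passing to $E'$ changes each of them by at most $3\eta$, a relative change of at most $1/(2m)$. Hence $|\beta(\Phi_{E_i})-\beta(\Phi_{E'})|\le4s\le4\sqrt{s\sigma}$. With (11), (13), and (15), this gives

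$$m\le C\sqrt{s\sigma h}+Crsh.$$

Therefore $sh\ge cm^2/(\sigma+mr)$, which proves (i).

For (ii), apply Steps 1 and 3 to the pencil $D+zE_1$. Now $|P|=\Phi_{E_1}$, and Step 2 is not needed.

For (iii), set $s=c_1n^2/\ell$. If $s<1$, there is nothing to prove. Otherwise, apply Lemma 6.3 with $x=3\ell$ to each member of the list. For $c_1$ small enough, with probability at least $1-e^{-\ell}$, all of them have $\beta(\Phi_{E_1})<n/20$. Since (11) holds whenever $s\ge1+\log2T$, we must have $1+\log2T>s$. □

### 6.4. Proof of Theorem 3.2

We first make the separation of time scales of Ref. 6 quantitative.

**Lemma 6.4.** Let $\Gamma\ge2$, and let a symmetric matrix $\mathcal M$ be partitioned into $\ell\le\Gamma$ levels. Assume that $\mathcal M$ and the inverses of its leading block submatrices $\mathcal M_{[j]}$, $1\le j\le\ell$, have norm at most $\Gamma$. Write $\mathcal M=U^T\Delta U$, with $U$ block unit upper triangular and $\Delta=\operatorname{diag}(\Delta_j)$. Let each $L_j$ be either $\Delta_j$ or, when $\Delta_j$ is definite, $\pm I$ with the sign of $\Delta_j$.

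Then there is an absolute $C_0\ge4$ such that, with $\eta=\Gamma^{-C_0}$ and $\mathcal N_0=\operatorname{diag}(\eta^{-2j}L_j)$,

$$\|(I-\mathcal N_0^{-1}\mathcal M)^k\|\le\Gamma^C(1-\Gamma^{-C\ell})^k.$$

**Proof.** The matrix $\Delta_j^{-1}$ is the last diagonal block of $\mathcal M_{[j]}^{-1}$. The block rows of $\Delta U$ come from Schur complements of $\mathcal M$, and $U^{-1}=\mathcal M^{-1}U^T\Delta$. So $U$, $\Delta$, $L=\operatorname{diag}(L_j)$, and their inverses have norm at most $\Gamma^C$.

Let $\Theta=\operatorname{diag}(\eta^jI)$ and $\tilde U=\Theta^{-1}U\Theta$. The blocks of $\tilde U$ are $\eta^{l-j}U_{jl}$, so $\|\tilde U-I\|\le\eta\Gamma^C$. Moreover,

$$U\mathcal N_0^{-1}\mathcal MU^{-1}=\Theta Z\Theta,\qquad Z=\tilde UL^{-1}\tilde U^T\Delta.$$

The matrix $Z$ is within $\eta\Gamma^C$ of $L^{-1}\Delta$, which is symmetric with spectrum in $[\Gamma^{-C},\Gamma^C]$. For $C_0$ large, we thus have $\langle Zv,v\rangle\ge b\|v\|^2$ and $\|Z\|\le1/b$, where $b=\Gamma^{-C}$ does not depend on $C_0$. Taking also $\eta^2\le b^3$, we get

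$$\|v-\Theta Z\Theta v\|^2\le\|v\|^2-(2b-\eta^2b^{-2})\|\Theta v\|^2\le(1-b\eta^{2\ell})\|v\|^2.$$

Conjugation by $U$ finishes the proof. □

*Ordering.* Choose $m$ columns of $D$ that form a matrix $D'$ of largest absolute determinant. By the Cramer rule, the entries of $D'^{-1}D$ are at most 1 in modulus, so $\|D'^{-1}\|\le n\kappa$. Number these variables first, block by block. Write $D'=OR$, with $O$ orthogonal and $R$ upper triangular.

We order the constraints by the argument of Shah and Urschel (Ref. 19). Determinantal measures of nested subspaces admit a monotone coupling (Lyons, Ref. 20). Hence there is a random chain of row sets $I_1\subset\dots\subset I_m$, with $|I_j|=j$ and

$$\mathbb P(I_j=I)=(\det O_{I,\{1,\dots,j\}})^2.$$

The Cramer rule and the Cauchy–Binet formula give $\mathbb E\|O_{I_j,\{1,\dots,j\}}^{-1}\|_F^2\le j(m-j+1)$. Summing over $j$, we find a chain for which all these squared norms are at most $m^3$. In the corresponding order, every leading square submatrix of $D$ has an inverse of norm at most $n^3\kappa$.

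Let $\mathcal M(i,j)$ be the principal submatrix of $\mathcal M$ on the first $i$ variables and the first $j\le i$ multipliers. It has $i$ positive and $j$ negative eigenvalues. By (2), its inverse has norm at most $\Gamma/2$, where $\Gamma=10(n^3\kappa)^3$.

*A core with at most $N+1$ levels.* For each block containing chosen variables, form a level from these variables and the multipliers with the same indices. The remaining $r$ variables, if any, form a last level. Its pivot is positive definite by additivity of inertia, and we take $L_j=I$ there.

On the other levels, we take $L_j=\Delta_j$. Here $\mathcal M_{[j]}$ is some $\mathcal M(i,i)$, whose inverse has a zero primal block and a negative definite dual block. Thus

$$\Delta_j^{-1}=\begin{bmatrix}0&Y\\ Y^T&-Y'\end{bmatrix},\qquad\Delta_j=\begin{bmatrix}Y^{-T}Y'Y^{-1}&Y^{-T}\\ Y^{-1}&0\end{bmatrix},$$

with $Y$ invertible and $Y'$ positive definite. So $\mathcal N_0$ is the matrix $\mathcal N$ of an additive core, and Lemma 6.4 gives (4) with $N$ in place of $\nu$.

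*A core with at most $3n/r$ levels, for $r\ge1$.* Take as levels the first $r$ variables, the first $r$ multipliers, the next $r$ variables, and so on, the last group of each kind being possibly shorter. There are $2\lceil m/r\rceil+1\le3n/r$ levels. If $p_i$ is in level $2j$, then $u_{i+r}$ is in level $2j+1$. By inertia, the pivots are alternately positive and negative definite.

Let $\eta=\Gamma^{-C_0}$. Let $S$ replace $u_{i+r}$ by $u_{i+r}+\eta p_i$, for $i\le m$, and fix all other coordinates. The matrix $\tilde{\mathcal M}=S^{-T}\mathcal MS^{-1}$ is within $6\eta\le1/\Gamma$ of $\mathcal M$. Its leading block submatrices therefore keep their inertia, and have inverses of norm at most $\Gamma$.

Apply Lemma 6.4 to $\tilde{\mathcal M}$, with $L_j=(-1)^{j+1}I$, and set $\mathcal N=S^T\mathcal N_0S$. On the pair $(u_{i+r},p_i)$, the quadratic form of $\mathcal N$ is

$$\eta^{-4j-2}(u_{i+r}+\eta p_i)^2-\eta^{-4j}p_i^2=\eta^{-4j-2}u_{i+r}^2+2\eta^{-4j-1}u_{i+r}p_i.$$

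The term in $p_i^2$ cancels. So $\mathcal N$ comes from a core with $B$ diagonal and positive, and with row $i$ of $E$ supported on the variable $i+r$. This core is additive. Since $S\mathcal N^{-1}\mathcal MS^{-1}=\mathcal N_0^{-1}\tilde{\mathcal M}$, we obtain (4) with $n/r$ in place of $\nu$.

The better of the two cores proves the theorem. □

### 6.5. Proof of Theorem 4.1

For each fixed $k$, we have $\|W^k\|\le k+2$ with probability tending to 1 (Bai and Yin, Ref. 21). In case (i), $M_k=(-\gamma W)^k$. Choose $k$ with $\gamma^k(k+2)\le1/2$. Submultiplicativity then proves (i).

For (ii), we may assume that $\|W\|\le3$ and $\|D^{-1}\|\le n^2$. The latter follows from the bound $\mathbb P(\|D^{-1}\|\ge x)\le2.35\,n/(\gamma x)$ of Ref. 22.

*Step 1. A deterministic equivalent.* A *frame* is a pair $(X_1,X_2)$ of complex $n\times n$ matrices with no common null vector. For $\eta,v>0$, define

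$$F_\eta=\frac1n\log\det\bigl[(WX_1+X_2)^*(WX_1+X_2)+\eta^2X_1^*X_1\bigr],$$

$$\Psi_v=\frac1n\log\det(X_2^*X_2+vX_1^*X_1)-v,\qquad\bar F_\eta=\max_{w\ge\eta}\,(\Psi_{w^2}+2w\eta-\eta^2).$$

We have $\partial_v\Psi_v=q(v)-1$, where

$$q(v)=\frac1n\operatorname{tr}\bigl[(X_2^*X_2+vX_1^*X_1)^{-1}X_1^*X_1\bigr]=\frac1n\sum_i\frac1{\mu_i+v},\qquad\mu_i\in[0,\infty].$$

The maximizer $\bar w$ is the zero of the increasing function $\chi(w)=1-\eta/w-q(w^2)$, and lies in $[\eta,\eta+1]$. Hence $\partial_\eta\bar F_\eta=2(\bar w-\eta)\in[0,2]$. We claim that every fixed frame satisfies

$$|\mathbb EF_\eta-\bar F_\eta|\le C/(n\eta^4),\qquad0<\eta\le2. \tag{16}$$

The limiting equation is classical (Ref. 23), but we need an error bound uniform in the frame. By continuity and a change of basis, we may take $X_1=I$. Let $\mathbf Y$ denote the Hermitian dilation $\begin{bmatrix}0&Y\\ Y^*&0\end{bmatrix}$ of a matrix $Y$. Put $X=W+X_2$ and $\mathcal G=(\mathbf X-i\eta)^{-1}$. Both diagonal blocks of $\mathcal G$ have normalized trace $ig$, where

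$$g=(\eta/n)\operatorname{tr}(X^*X+\eta^2)^{-1}=\tfrac12\partial_\eta F_\eta.$$

As a function of the standard Gaussian matrix $\sqrt nW$, $g$ is Lipschitz with constant $1/(n\eta^2)$ in the Frobenius norm. The Gaussian Poincaré inequality gives $\mathbb E|g-\mathbb Eg|\le1/(n\eta^2)$. Gaussian integration by parts gives

$$\mathbb E[\mathbf W\mathcal G]=-\mathbb E\left[\left(ig\,I+\frac1n\begin{bmatrix}0&\mathcal G_{21}^T\\ \mathcal G_{12}^T&0\end{bmatrix}\right)\mathcal G\right].$$

With $w=\eta+\mathbb Eg$, we obtain

$$(\mathbf X_2-iw)\,\mathbb E\mathcal G=I+\mathcal R,\qquad\|\mathcal R\|\le(1+\eta)/(n\eta^3).$$

Multiplying by $(\mathbf X_2-iw)^{-1}$ and taking the normalized trace yields $|\chi(w)|\le\|\mathcal R\|/w^2$. Since $q$ is decreasing, $|\chi(w)|\ge\eta\,|1/w-1/\bar w|$. Therefore

$$|w-\bar w|\le(1+\eta)^2/(n\eta^5).$$

The difference $\mathbb EF_\eta-\bar F_\eta$ has derivative $2(w-\bar w)$, and tends to 0 as $\eta\to\infty$. Integration proves (16).

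*Step 2. Uniformity over sparse gains.* Set $\eta=n^{-a/5}$. The difference $F_\eta-\bar F_\eta$ depends on the frame only through the projector $\Pi$ onto the range of $\begin{bmatrix}X_1\\ X_2\end{bmatrix}$. In an orthonormal frame, each determinant involved, for $w\in[\eta,\eta+1]$, has the form $\det(\Pi Z\Pi+I-\Pi)$, with $c\eta^2I\le Z\le CI$ when $\|W\|\le3$. The difference is thus Lipschitz in $\Pi$, with constant $C/\eta^2$.

Consider all frames $(\gamma K,I+K)$, where $K$ is complex and has at most $n^{2-a}$ nonzero entries. By Lemma 6.1, their projectors have an $\eta^3$-net of size $\exp(Cn^{2-a}\log n)$. For a fixed frame, $F_\eta$ is Lipschitz in $\sqrt nW$ with constant $1/(n\eta)$. Gaussian concentration gives

$$\mathbb P(|F_\eta-\mathbb EF_\eta|>\eta)\le2\exp(-n^{2-4a/5}/2).$$

Also, $1/(n\eta^4)\le\eta$. Take a union bound over the net, for both $\eta$ and $2\eta$, and use (16). With probability tending to 1, all these frames satisfy

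$$F_{2\eta}-F_\eta\le C\eta,\qquad\Bigl|F_\eta-\max_{v\ge\eta^2}\Psi_v\Bigr|\le C\eta. \tag{17}$$

The rest of the proof is deterministic.

*Step 3. A holomorphic family of frames.* Take a sparse scheme with $\Sigma<\infty$, and define $h$ by $e^h=20\gamma n^2\Sigma$. For $\operatorname{Re}z>0$, put $\xi=1/(1+z)$ and

$$M(\xi)=\sum_kM_k\xi^k,\qquad S(z)=(1-\xi)M(\xi),\qquad Y(z)=\gamma(I-S(z))D^{-1}.$$

These functions are holomorphic. Since $S-I=\sum_k(M_{k+1}-M_k)\xi^{k+1}$,

$$\|S(z)\|\le|z|\Sigma,\qquad\|Y(z)\|\le e^h/(10|1+z|). \tag{18}$$

As an identity of formal series, the recursion reads $I-S=\xi\bigl(\sum_jR_j\xi^j\bigr)DM$. Since $M(0)=I$, the series $\sum_jR_j\xi^j$ converges near 0. By analytic continuation, the meromorphic matrix $K=(I-S)S^{-1}D^{-1}$ has the sparsity pattern of the scheme. Wherever $S$ is invertible,

$$Y=\gamma K\,(DSD^{-1}),\qquad I-WY=(I+K)\,(DSD^{-1}).$$

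So (17) holds for the frame $(Y,I-WY)$ at these points, and by continuity for all $\operatorname{Re}z>0$.

For this frame, $F_\eta=n^{-1}\log\det(I+\eta^2Y^*Y)$. We have

$$\log(1+y)\le Ch\log\frac{1+4y}{1+y},\qquad0\le y\le e^{2h}.$$

The first inequality in (17) thus gives $0\le F_\eta\le Ch\eta$. The second then gives

$$\Bigl|\max_{v\ge\eta^2}\Psi_v(z)\Bigr|\le\delta,\qquad\delta=Ch\eta. \tag{19}$$

*Step 4. The maximizer in (19) moves slowly.* Let $v_*=(1-\gamma^{-2})/3$, and let $n$ be so large that $\eta^2<v_*$. Suppose, for contradiction, that

$$90h\sqrt\delta\le v_*^2. \tag{20}$$

Assume that $|\arg z_0|\le1/2$ and that $q_{z_0}(v)=1$ for some $v\ge v_*$. By concavity in $v$ and (19), we have $\Psi_v(z_0)\ge-\delta$, while $\Psi_v(z)\le\delta$ for all $z$. Set

$$Z(z)=\begin{bmatrix}\sqrt v\,Y(z)\\ I-WY(z)\end{bmatrix},\qquad Z_0=Z(z_0).$$

The principal angles $\theta_i(z)$ between the ranges of $Z_0$ and $Z(z)$ satisfy

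$$\sum_i\sin^2\theta_i\le-\sum_i\log\cos^2\theta_i=\log\det Z_0^*Z_0+\log\det Z^*Z-\log|\det Z_0^*Z|^2.$$

Average over the circle $|\log z-\log z_0|=1/2$. Since $\log|\det Z_0^*Z|$ is subharmonic, the average of $n^{-1}\sum_i\sin^2\theta_i$ is at most the average of $\Psi_v(z)-\Psi_v(z_0)$, hence at most $2\delta$.

On some arc covering a sixth of this circle, we have $\log|z/z_0|\ge1/4$ and $|\arg z|\le1/2$. This arc contains a point $z_1$ where $n^{-1}\sum_i\sin^2\theta_i\le12\delta$.

The number $v\,q_z(v)$ is the normalized trace of the upper left block of the projector onto the range of $Z(z)$. The squared Frobenius distance between the two projectors is $2\sum_i\sin^2\theta_i$. Thus

$$|q_{z_1}(v)-1|\le5\sqrt\delta/v_*\le1/2.$$

The Schwarz inequality gives $\partial_v(1/q)\ge1$. Hence $q_{z_1}(v_1)=1$ for some $v_1$ with $|v_1-v|\le10\sqrt\delta/v_*$.

We start this procedure at $z_0=e^{-h}$. There, by (18), $Y$ is invertible, and the $\mu_i$ are the squared singular values of

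$$Y^{-1}-W=\gamma^{-1}\bigl[I+DS(I-S)^{-1}\bigr]=\gamma^{-1}I+O(n^{-2}).$$

So $q_{z_0}(v)=1$ at some $v=1-\gamma^{-2}+O(n^{-2})\ge2v_*$. After at most $9h$ moves, we reach a point with $|z|\ge e^h$. By (20), the root $v$ stays at least $v_*$ all along. But at this point (18) gives $\|Y\|\le1/10$, so that $q_z(v)\le(0.1/0.7)^2<1$ for every $v$. This is a contradiction.

Therefore (20) fails, that is, $h^3\ge c\,v_*^4\,n^{a/5}$. Since $h=\log(20\gamma n^2\Sigma)$, statement (ii) follows for large $n$. □
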